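\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Nonlinear Prices, Private Tastes, Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A continuum of firms post arbitrary menus to consumers who have private
tastes, of any dimension, and a common cost of sequential noisy search.
Firms can sell lotteries, or else utility is linear in type and cost is
convex. The number of quotes per round satisfies a log-convexity condition,
as all Poisson and mixed Poisson distributions do. We show that if each
consumer's gains from trade exceed an explicit multiple of the search cost,
no equilibrium involves screening: every equilibrium has the outcome of
cost-based two-part tariffs. Without this condition on the gains from trade,
equilibria still exist, and we bound their deadweight loss in terms of the
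share of low-surplus consumers. With Stahl's shoppers and large enough gains
from trade, the outcome is unique if shoppers are few, and unique among
ordered equilibria otherwise.
\end{abstract}

\section{Introduction}

This paper asks whether firms use nonlinear prices to screen consumers who
can search. Electricity and telephone customers differ widely in how much
they use, and a supplier does not observe these differences when it posts a
tariff. A monopolist would respond by distorting some options in order to
charge more for others. With several dimensions of taste its optimal menu
can be very complicated (Rochet and Chon\'e, 1998). Search costs give each
firm some monopoly power, so one might expect a milder form of the same
behavior in a search market.

Atayev (2021) finds that firms in a search market sell at marginal cost and
compete in dispersed fixed fees. His welfare conclusions rest on this being
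the only equilibrium form of pricing. All his consumers have the same
demand curve, however, so there is nothing to screen. Any inefficient offer
can be replaced by an efficient one that gives the same utility. With
private tastes this replacement is not incentive compatible. Moreover, the
firm that is cheapest for one consumer may be the most expensive for
another, and each type has its own reservation utility. An equilibrium is
then a distribution over an infinite-dimensional set of menus.

We determine the outcome of all such equilibria under the following
conditions. There is a continuum of identical firms. Consumers have a common
search cost $s$ and use the noisy sequential search of Burdett and Judd
(1983). A firm's sales are log-convex in its rank among its rivals, and
receiving exactly two quotes has positive probability. Both properties hold
with Poisson, geometric and negative binomial numbers of quotes. Firms can
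sell lotteries, although lotteries are not needed when utility is linear in
type and cost is convex. Tastes are otherwise unrestricted: we need no
single crossing, no bound on their dimension and no regularity of their
distribution.

Our main result, Proposition \ref{p:main}, adds the condition that all gains
from trade exceed an explicit multiple of $s$. In \emph{every} equilibrium,
each consumer then buys her first-best product, and all types face the same
distribution of markups. This is the outcome of cost-based two-part tariffs.
When the number of quotes is Poisson with parameter two, gains from trade of
$6.2s$ suffice. Firms thus keep their market power but do not use it to
screen. Proposition \ref{p:welfare} drops the condition on gains from trade.
It bounds the deadweight loss of every equilibrium in terms of the share of
consumers who violate that condition.

The reason is that a firm can do the consumer's search for her. It can offer
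whatever she would obtain from another round of search and charge $s$ for
the service. This menu is incentive compatible however complicated the
rivals' menus are, and it leaves every type exactly at her reservation
utility. We show that a suitable random discount on this menu earns at least
the average firm's profit from each type, and strictly more from any type
whose consumption the market distorts. Distortions are therefore
incompatible with equilibrium.

Two literatures are closest to our work. The first studies competitive
nonlinear pricing without search. Armstrong and Vickers (2001) and Rochet
and Stole (2002) show that cost plus a fixed fee is an equilibrium in
covered markets where brand preferences are independent of tastes. Their
verification argument carries over to search. It gives the second part of
Proposition \ref{p:exist}, which we do not claim as new. Our contribution is
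to exclude all other distributions of menus. More recently, Kojima and
Pakzad-Hurson (2025) obtain efficiency and zero profit in frictionless
competition with monotone menus. Ho (2026) gives a condition on densities
under which posted prices are best responses for differentiated sellers
facing unit demand.

The second literature combines menus with price dispersion. Garrett, Gomes
and Maestri (2019) study Mussa--Rosen consumers who see random samples of
offers. They obtain equilibria in which menus are ordered by generosity and
the less generous ones distort quality. Lester, Shourideh, Venkateswaran and
Zetlin-Jones (2019) characterize the unique equilibrium of a two-type market
with adverse selection, and Fabra and Montero (2018) study product lines.
Types in these papers are one-dimensional, and an agent cannot pay for more
offers after seeing her sample. That option drives our result. We know of no
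earlier characterization of all equilibria of a search market with
unrestricted menus and multidimensional types.

Section \ref{s:model} describes the market, Section \ref{s:eq} its
equilibria and Section \ref{s:welfare} their welfare properties. Section
\ref{s:ext} treats two other search protocols, including that of Stahl
(1989), for which our result is partial. Section \ref{s:concl} lists what
remains open. Longer proofs are in the appendix.

\section{Model}\label{s:model}

A unit mass of identical firms faces a unit mass of consumers. Each consumer
buys one product $a$ from a compact metric space $A$. A product can be a
quantity of a homogeneous good, a quality or a bundle. It costs $c(a)$ to
supply and is worth $v(\theta,a)$ to a consumer of type $\theta$. Utility is
quasilinear. Types are private and are drawn from a probability space
$(\Theta,F)$. The functions $v$ and $c$ are bounded and continuous in $a$,
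and $v$ is measurable in $\theta$. Buying nothing is a product $a_0$ with
zero value and cost. Define the gains from trade and the distortion by
\[
S(\theta)=\max_a\,[v(\theta,a)-c(a)],\qquad
d(\theta,a)=S(\theta)-v(\theta,a)+c(a),
\]
and let $\bar S=\sup S$. We assume throughout that for every lottery $\nu$
on $A$ there are $a\in A$ and $\gamma\ge0$ such that
\begin{equation}\label{e:mix}
d(\theta,a)+\gamma=\int d(\theta,a')\,d\nu(a')\quad\text{for all }\theta .
\end{equation}
This holds for arbitrary preferences if lotteries are themselves products.
It also holds with deterministic products, taking $a$ to be the mean of
$\nu$, if
\begin{equation}\label{e:linear}
A\subset\mathbb R^J\text{ is convex},\quad
v(\theta,a)=\theta\cdot a+v_0(a),\quad c-v_0\text{ is convex}.
\end{equation}
Case \eqref{e:linear} includes the model of Rochet and Chon\'e (1998). For a
single good with constant marginal cost it includes linear demands with
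private intercepts. It also includes utility $\theta V(q)$ with $V$
increasing and concave, on setting $a=V(q)$.

A \emph{contract} $(a,m)$ offers $a$ at the price $c(a)+m$, where $m\ge0$ is
the margin.\footnote{Negative margins would not be used. A firm that sold
some contracts at a loss would gain by repricing them at cost, because this
does not drive away customers who chose its other contracts.} A \emph{list}
is a nonempty compact set of contracts, and a \emph{menu} is a list that
contains $(a_0,0)$. To post a list is to post it together with $(a_0,0)$.
A contract gives utility $S(\theta)-[d(\theta,a)+m]$, so a consumer
minimizes the \emph{loss} $d+m$. For a list $M$ let
\[
\ell(\theta,M)=\min_{(a,m)\in M}[d(\theta,a)+m].
\]
She chooses the minimizer with the largest margin, and we denote this margin
by $\pi(\theta,M)$. Thus $0\le\pi\le\ell$, and $\ell\le S$ for menus. The
\emph{two-part tariff} with fee $t$ is the list $A\times\{t\}$.

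Firms post menus simultaneously, and $\sigma$ denotes the distribution of
these menus. Consumers then search in rounds, with recall. The first round
is free and shows $k\ge1$ independent draws from $\sigma$ with probability
$\mu_k$. Write
\[
P(x)=\sum_{k\ge1}\mu_kx^k,\qquad \Lambda=P',\qquad
\mu=\mu_1=\Lambda(0)\in(0,1).
\]
Each further round costs $s>0$ and shows at least one menu. The number it
shows has generating function $Q$. Both numbers have finite means. A
consumer stops when indifferent and randomizes uniformly among equally good
firms. An \emph{equilibrium} is a $\sigma$ such that $\sigma$-almost every
menu maximizes profit when consumers search optimally given $\sigma$. We
denote the maximal profit by $\Pi$.

Our main case is \emph{log-convex noisy search}:
\begin{equation}\label{e:lc}
Q=P,\qquad \mu_2>0,\qquad \log\Lambda\text{ is convex on }[0,1].
\end{equation}
If the number of quotes is Poisson, as in Butters (1977), and is conditioned
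on being positive, then $\log\Lambda$ is linear. Sums of log-convex
functions are log-convex, so \eqref{e:lc} also covers mixed Poisson
distributions, such as the geometric and the negative binomial. We impose
\eqref{e:lc} only where we say so.

\section{Equilibrium}\label{s:eq}

We begin with properties that hold for all $P$ and $Q$, and then use them
to identify the outcome under \eqref{e:lc}.

\subsection{Nonlinear Prices}

Let $x_\theta(y)=\sigma\{M:\ell(\theta,M)>y\}$. Let $R(\theta)$ be the
expected loss, including search costs, from paying for a fresh round and
continuing optimally. It is the unique solution of
$\int_0^R[1-Q(x_\theta(y))]\,dy=s$, and the consumer stops as soon as she
sees a loss of at most $R$. A menu with loss $y>R$ sells nothing to her
type. A menu with loss $y\le R$ is chosen by at least
$\Lambda(x_\theta(y))\ge\mu$ consumers per unit mass of her type.

All our deviations are built from three operations.

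\begin{lemma}\label{l:ops}
(a) The union of finitely many lists gives each type the smallest of their
losses, and at least the margin of any list that attains it.

(b) Suppose each type is assigned a lottery over contracts, expected margins
are bounded, and no type prefers another type's lottery. Then some list
gives each type exactly her expected loss and at least her expected margin.

(c) Let $g\ge0$, and let $g(m)$ and $m-g(m)$ be nondecreasing. Replace each
margin $m$ in a list by $g(m)$. A type who had loss $\ell$ and margin at
least $r$ now has loss at most $\ell-r+g(r)$ and margin at least $g(r)$.
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), use \eqref{e:mix} to replace each lottery by
one contract, whose margin is the expected margin plus $\gamma$. Every type
values this contract as she values the lottery. Take the closure of the set
of these contracts.

For (c), let the old choice have margin $m\ge r$. It receives the discount
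$m-g(m)\ge r-g(r)$. Contracts with lower margins receive no larger discount.
So either the old choice remains optimal, or the new choice had a margin
above $m$.
\end{proof}

Part (c) is a known device in robust pricing. It is usually credited to
Nisan and is developed by Madar\'asz and Prat (2017). Part (b) allows a firm
to \emph{scale} a list by any $b\in[0,1]$: it offers the list with
probability $b$ and $A\times\{0\}$ otherwise. The loss becomes $b\ell$ and
the margin is at least $b\pi$.

To describe how type $\theta$ ranks the firms, order them from highest to
lowest loss, breaking ties at random. A firm's \emph{rank} $\xi$ is uniform
on $[0,1]$, and its first-round sales to this type are $\Lambda(\xi)$. Let
$\ell_\theta(\xi)$ be the loss and $\pi_\theta(\xi)$ the expected margin at
rank $\xi$. The best rank in a later round has density $Q'$. Define
\[
L=\int_0^1\ell_\theta Q'\,d\xi,\qquad p=\int_0^1\pi_\theta Q'\,d\xi,\qquad
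D=L-p,\qquad r=p+s .
\]
These depend on $\theta$, which we often omit. The quantity $D\ge0$ is the
expected distortion in the best offer of a later round.

\begin{lemma}\label{l:B}
In equilibrium almost every type has $\ell\le R$ at almost every firm, and
$R=L+s=r+D$. There is a list $B$ that gives almost every type the loss $R$
and a margin of at least $r$.
\end{lemma}

\begin{proof}
Let type $\theta$ pay for a fresh round and continue optimally. Assign her
the resulting lottery over contracts, with all her search costs added to the
margin. Her expected loss is $R(\theta)\le\bar S+s$. Any type could follow
any other type's search plan, so nobody prefers another's lottery. Lemma
\ref{l:ops}(b) gives a list $B$ with loss $R$ and margin at least $s$.

Add $B$ to any menu. Types with $\ell\le R$ keep their loss and pay no lower
a margin. Types with $\ell>R$ yielded nothing and now yield at least
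$\mu s$. Hence $\ell\le R$ almost everywhere. The search plan above
therefore ends after one round, which gives the remaining claims.
\end{proof}

The second step is analogous to the full-participation argument of Jullien
(2000). Since nobody searches twice,
\begin{equation}\label{e:profit}
\Pi=\int\!\!\int_0^1\pi_\theta(\xi)\Lambda(\xi)\,d\xi\,dF .
\end{equation}
Now define
\[
\beta(\xi)=\frac{\mu}{\Lambda(\xi)},\qquad
\alpha=\int_0^1\beta Q'\,d\xi,\qquad t_R=\frac{s}{1-\alpha},
\]
and let $H$ be the distribution of $t_R\beta(\xi)$ for uniform $\xi$. This
is the usual distribution of fees when consumers have identical demands. If
$Q=P$, then $\alpha=\mu$.

\begin{proposition}\label{p:exist}
An equilibrium exists for all $P$, $Q$ and $s$. If $S\ge t_R$ almost
everywhere, two-part tariffs with fees distributed according to $H$ form an
equilibrium.
\end{proposition}

The appendix proves the first part. For the second, note that every type has
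$R=s+\alpha t_R=t_R$ against these tariffs. A menu that gives her a loss
$y\le t_R$ earns at most $y\Lambda(x_\theta(y))\le\mu t_R$ from her. Each
fee in the support of $H$ attains this bound for all types at once.

\subsection{Two-Part Tariffs}

We say that an equilibrium has the \emph{two-part outcome} if almost every
type chooses a product with $d=0$ at almost every firm, and her margin at a
randomly drawn firm has distribution $H$. We reach this outcome in two
steps. The first reduces the problem to efficiency, for all $P$ and $Q$.

\begin{lemma}\label{l:eff}
An equilibrium in which $D=0$ and $R\le S$ almost everywhere has the
two-part outcome. If in addition \eqref{e:linear} holds, $\Theta$ is convex
and $F$ has full support, then almost every firm charges one and the same
margin to almost all types.
\end{lemma}

The proof is in the appendix. Posting $B$ gives a lower bound on profit.
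Adding scaled copies of $B$ to an equilibrium menu cannot pay, and this
gives an upper bound. The two bounds are compatible only if every type faces
$H$. The last claim needs connected types, since a firm could randomize its
fees separately for groups that never consider each other's products.

The second step is the central one. Let
\[
K=\mu_1^2/\mu_2,\qquad \eta=F\{\theta:S(\theta)<(3+4K)\,t_R\}.
\]

\begin{lemma}\label{l:key}
Under \eqref{e:lc}, every equilibrium satisfies
\[
\int\left[\frac{((r-t_R)^+)^2}{4\,t_R\,r}+\frac{D}{2R}\right]dF\le2K\eta .
\]
\end{lemma}

To see the idea, ignore the option of buying nothing. Let a firm draw $\xi$
uniformly and post $B$ scaled by $\beta(\xi)$. Log-convexity implies that it
earns at least $rL/R$ from each type, whatever distribution of offers that
type faces. The average firm earns $p$ from her, and
\[
\frac{(p+s)L}{L+s}-p=\frac{sD}{R}.
\]
Any distortion thus makes the deviation profitable.

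Types with $R>S$ complicate this argument, because they may prefer buying
nothing to the deviating offer. The proof in the appendix therefore gives
proportionally smaller discounts on high margins. This produces the first
term in the lemma and more than pays for the lost sales, except among the
share $\eta$ of consumers with small gains from trade.

\begin{proposition}\label{p:main}
Suppose that \eqref{e:lc} holds and that
\[
S(\theta)\ \ge\ \left(3+\frac{4\mu_1^2}{\mu_2}\right)\frac{s}{1-\mu_1}
\quad\text{for almost every }\theta .
\]
Then every equilibrium has the two-part outcome. If in addition
\eqref{e:linear} holds, $\Theta$ is convex and $F$ has full support, then
almost every firm sells to almost all types at cost plus a single fixed fee.
\end{proposition}

\begin{proof}
Here $\eta=0$, so Lemma \ref{l:key} gives $D=0$ and $R=r\le t_R\le S$ almost
everywhere. Apply Lemma \ref{l:eff}.
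\end{proof}

With Poisson parameter two, $\mu=K=2/(e^2-1)$, and the threshold is just
below $6.2s$.

\section{Welfare Analysis}\label{s:welfare}

Under the conditions of Proposition \ref{p:main}, industry profit is
$\mu t_R=\mu s/(1-\mu)$ and type $\theta$ obtains $S(\theta)-\mu t_R$.
Neither depends on the distribution of tastes. Suppose that all firms
observe the same classification of consumers into finitely many segments,
and may post a different menu for each. The proposition applies to each
segment, so such data change neither profit nor any type's expected surplus.

Many markets contain consumers with very small gains from trade, and firms
may screen in order to keep them. The next result limits the consequences.
When $Q=P$, the deadweight loss is $\int D\,dF$, and $p(\theta)$ is the
expected margin that type $\theta$ pays.

\begin{proposition}\label{p:welfare}
Under \eqref{e:lc}, with no lower bound on $S$, every equilibrium satisfies
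\[
\int D\,dF\le8K\eta\,t_R\left(4+\log^+\frac{\bar S}{8t_R}\right),\qquad
\int|p-\mu t_R|\,dF\le C\sqrt\eta\;t_R,
\]
where $C$ depends only on $\mu_1$ and $\mu_2$.
\end{proposition}

The proof, in the appendix, combines Lemma \ref{l:key} with the fact that a
firm can win over badly served consumers by adding a two-part tariff to its
menu. If $S$ has a bounded density, then $\eta=O(s)$. As $s\to0$, profit is
therefore $\mu t_R(1+O(\sqrt s))$, which is of order $s$, while the
deadweight loss is $O(s^2\log(1/s))$. Screening distortions disappear faster
than market power does.

\section{Extensions}\label{s:ext}

We now consider two protocols outside \eqref{e:lc}. The additional tool is
that a firm can post the union of several rivals' menus. This limits the
share of profit that can come from highly ranked offers.

\subsection{Shoppers and Nonshoppers}

Let a share $\lambda\in(0,1)$ of consumers, independently of type, see
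$n\ge2$ menus in the first round, and let the others see one. Each later
round shows one menu. Thus $P(x)=(1-\lambda)x+\lambda x^n$ and $Q(x)=x$.
This is a version of Stahl (1989) with a continuum of firms, and $H$ is the
fee distribution of Atayev (2021). Call an equilibrium \emph{ordered} if
firms can be given a uniformly distributed index on $[0,1]$ in which every
type's loss is nonincreasing.

\begin{proposition}\label{p:stahl}
For this protocol there is a constant $C$, depending only on $n$ and
$\lambda$, such that the following hold if $S\ge Ct_R$ almost everywhere.

(a) Every ordered equilibrium has the two-part outcome.

(b) If $\lambda\le1/(21n^2)$, every equilibrium has the two-part outcome.
\end{proposition}

The difficulty is that profit weights ranks by $P'$, whereas the list $B$
weights them by $Q'$. In an ordered equilibrium all ranks earn the same
profit, so the difference does not matter. With few shoppers, unions of
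menus correct for it up to an error of order $\lambda^2$, and the gain from
removing distortions is of order $\lambda$.

\subsection{Finitely Many Requests}

Suppose next that in every round a consumer sends $n\ge2$ requests, each of
which is answered independently with probability $\rho$. We condition on at
least one answer. Then $Q=P$, but $\Lambda$ is strictly log-concave.

\begin{proposition}\label{p:binom}
For this protocol, let $\rho\le(1-\mu)/22$. There is a constant $C$,
depending only on $n$ and $\rho$, such that every equilibrium has the
two-part outcome if $S\ge Ct_R$ almost everywhere.
\end{proposition}

For fixed $n\rho$ the condition on $\rho$ holds when $n$ is large.
Log-convexity is therefore not necessary for the conclusion. Both
propositions are proved in the appendix.

\section{Conclusion}\label{s:concl}

Under log-convex noisy search, with a common search cost and large enough
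gains from trade, the two-part outcome is the only equilibrium outcome for
all private tastes that satisfy \eqref{e:mix}.

Three questions remain open. We have not excluded unordered equilibria in
Stahl's protocol when $\lambda>1/(21n^2)$. We do not know whether
Proposition \ref{p:main} holds under the weaker condition $S\ge t_R$.
Finally, we have not treated finitely many firms or search costs that vary
with tastes.

\appendix
\section{Proofs}

Throughout we write $t=t_R$. We use repeatedly that
$\ell_\theta(\xi)>y$ if and only if $\xi<x_\theta(y)$, up to a null set of
ranks.

\subsection{Proof of Proposition \ref{p:exist}}

We use the inequality of Fan (1972). Let $\mathcal C$ be a nonempty compact
convex subset of a Hausdorff topological vector space. Let
$f:\mathcal C^2\to\mathbb R$ be lower semicontinuous in its first argument
and concave in its second, with $f(\sigma,\sigma)\le0$ for all $\sigma$.
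Then some $\sigma$ has $f(\sigma,\sigma')\le0$ for all $\sigma'$. Our
treatment of ties follows ideas of Reny (1999) and of Prokopovych and
Yannelis (2014).

Margins above $\bar S$ are never chosen, so we delete such contracts from
all menus. Menus then form a compact metric space under the Hausdorff
distance. On this space $\ell(\theta,\cdot)$ is continuous and
$\pi(\theta,\cdot)$ is upper semicontinuous. Let $\mathcal C$ be the set of
distributions on it, with the weak topology.

Let $R_\sigma(\theta)$ be $s$ plus the expected lowest loss in one later
round. It is continuous in $\sigma$. Define
\[
J(M,\sigma)=\int\pi(\theta,M)\,\Lambda\big(x_\theta(\ell(\theta,M))\big)\,
\mathbf 1\{\ell(\theta,M)<R_\sigma\}\,dF .
\]
Define $J^+$ in the same way, with the left limit $x_\theta(\ell-)$ and the
weak inequality $\ell\le R_\sigma$. Call a menu in a consumer's first-round
sample a \emph{winner} if its loss is minimal in the sample and at most
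$R_\sigma$. Let $V(\sigma)$ be the expectation, over types and samples, of
the largest margin among winners, taken as zero if there is none.

By the portmanteau theorem and Fatou's lemma,
$\int J(M,\sigma)\,d\sigma'(M)$ is lower semicontinuous in $\sigma$, and $V$
is upper semicontinuous. Also $\int J(M,\sigma)\,d\sigma(M)\le V(\sigma)$,
since the left side counts only sole winners. Fan's inequality gives a
$\sigma$ with $J(M,\sigma)\le V(\sigma)$ for all $M$. Scaling $M$ by $b<1$
strictly lowers the loss of every type with a positive margin. The scaled
menu therefore has $J\ge bJ^+(M,\sigma)$. Hence $J^+(M,\sigma)\le V(\sigma)$
for all $M$.

Now $\int J^+d\sigma$ is the expected sum of the winners' margins, which is
at least $V$. So $J^+=V$ for almost every menu, and almost surely at most
one winner has a positive margin.

Lemma \ref{l:ops}(b) gives a list with loss $R_\sigma$ and margin at least
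$s$. Adding it to $M$ raises $J^+$ by at least $\mu sF\{\ell>R_\sigma\}$.
Thus $\ell\le R_\sigma$ almost everywhere. It follows that $R_\sigma$ is the
true reservation loss, that nobody searches twice, and that no menu earns
more than $J^+\le V$.

Finally, for almost every type, no atom of her loss distribution contains a
positive mass of menus with $\pi>0$. Otherwise a sample of two or more such
menus would have positive probability. Ties therefore do not affect the
profit of almost any menu, which equals $J^+=V$. \qed

\subsection{Proof of Lemma \ref{l:eff}}

Since $Q'>0$ on $(0,1]$, $D=0$ gives $\pi_\theta=\ell_\theta$ and $r=R$. Let
$\bar R=\int R\,dF$, and let $\langle\cdot\rangle$ denote the average under
$R\,dF/\bar R$. For $b\in[0,1]$ put
\[
X_\theta(b)=x_\theta(bR),\qquad
Y(b)=\int_b^1\langle P(X(b'))\rangle\,db',\qquad G(x)=x\Lambda(x)-P(x).
\]
By \eqref{e:profit}, $\Pi=\bar R\,Y(0)$. Because $R\le S$, posting $B$ earns
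at least $\mu\bar R$. Hence
\begin{equation}\label{e:Y0}
Y(0)\ge\mu .
\end{equation}

Add $B$, scaled by $b$, to a menu drawn from $\sigma$. Nothing is lost on a
type with $\ell\le bR$. With probability $X=X_\theta(b)$ the type has
$\ell>bR$, and she then yields at least $bR\Lambda(X)$. The expected profit
given up on her is
\[
\int_0^X\ell_\theta\Lambda\,d\xi=bR\,P(X)+R\int_b^1P(X_\theta(b'))\,db' .
\]
The deviation does not pay, so $b\langle G(X(b))\rangle\le Y(b)$.

The ratio $G'/P'=x\Lambda'(x)/\Lambda(x)$ is the mean of $k-1$ under weights
proportional to $k\mu_kx^{k-1}$. It is strictly increasing in $x$, so $G$ is
a strictly convex function of $P$. Define $z(b)$ by
$P(z)=\langle P(X(b))\rangle$. Jensen's inequality gives
\begin{equation}\label{e:jensen}
b\,G(z(b))\le b\,\langle G(X(b))\rangle\le Y(b).
\end{equation}

The function $Y(b)/b$ falls continuously from $\infty$ to $0$. Let $b_0$ be
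the point where it equals $G(1)=\Lambda(1)-1$. On $[b_0,1]$ define $\zeta$
by $bG(\zeta(b))=Y(b)$. Then $\zeta$ is continuous and nonincreasing, with
$\zeta(b_0)=1$, $\zeta(1)=0$ and $z\le\zeta$. Where $0<\zeta<1$ it is
locally absolutely continuous, and differentiating its definition gives
\begin{equation}\label{e:ode}
\zeta\,\frac{d}{db}\big[b\Lambda(\zeta)\big]=P(\zeta)-P(z)\ge0
\quad\text{almost everywhere.}
\end{equation}
Where $\zeta=0$ we have $b\Lambda(\zeta)=b\mu$. Thus $b\Lambda(\zeta(b))$ is
nondecreasing on $[b_0,1]$ and ends at $\mu$. Consequently
\[
Y(0)\le b_0+Y(b_0)=b_0\Lambda(1)\le\mu .
\]

By \eqref{e:Y0} these are equalities. So $b\Lambda(\zeta(b))=\mu$ on
$[b_0,1]$, that is, $\zeta=\beta^{-1}$. By \eqref{e:ode}, $z=\zeta$ almost
everywhere, so \eqref{e:jensen} holds with equality. Strict convexity gives
$X_\theta(b)=\beta^{-1}(b)$ for almost all $\theta$ and $b\in[b_0,1]$. Hence
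$\ell_\theta(\xi)=R\beta(\xi)$. Then $R=s+\alpha R$, so $R=t$, and the
outcome is the two-part outcome.

For the last claim, fix a menu at which almost every type chooses
efficiently. By full support, compactness and continuity, every type has an
optimal contract with $d=0$. If $\theta$ and $\theta'$ have such contracts
with products $a$ and $a'$, then
\[
\ell(\theta')-\ell(\theta)\le d(\theta',a)\le d(\theta',a)+d(\theta,a')
=(\theta'-\theta)\cdot(a'-a).
\]
Divide the segment from $\theta$ to $\theta'$ into $j$ equal parts and add
these inequalities. This gives
$\ell(\theta')-\ell(\theta)\le(\theta'-\theta)\cdot(a'-a)/j$. Letting
$j\to\infty$ and exchanging the two types shows that $\ell$ is constant.
Since $\pi=\ell$ almost everywhere, the claim follows. \qed

\subsection{Proof of Lemma \ref{l:key}}

We first prove a bound for all $P$ and $Q$, which is also used for the
extensions. Call a positive continuous density $\omega$ on $[0,1]$
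\emph{admissible} if $\Lambda'/\omega$ is nondecreasing. Fix such a density
and a number $T>0$, and set
\[
N=\frac\omega\Lambda,\qquad \alpha_\omega=\int_0^1\beta\omega\,d\xi,\qquad
s_\omega=\int_0^1(R-\ell_\theta)\,\omega\,d\xi,\qquad u=\min\{r,T\}.
\]
With $\kappa=(r+u)/(2r)\in(\tfrac12,1]$, set
\[
\varphi(\xi)=r\beta^\kappa,\qquad \tau(\xi)=\varphi+\sqrt\beta\,D,\qquad
Z=\mu\int_0^1N\varphi\,\mathbf 1\{\tau>S\}\,d\xi .
\]
Note that $\varphi\le\sqrt\beta\,r$ and $\tau\le\sqrt\beta\,R$. In
particular $Z=0$ if $R\le S$.

\begin{lemma}\label{l:dev}
Every equilibrium satisfies
\[
\Pi\int_0^1N\,d\xi\ \ge\ \int\left[r+\frac{(1-\alpha_\omega)(r-u)}2
-\frac{2r\,s_\omega}{R+u}-Z\right]dF .
\]
\end{lemma}

\begin{proof}
Fix $\xi$, write $\beta=\beta(\xi)$, and let
\[
g(m)=\sqrt\beta\,m\quad(m\le T),\qquad g(m)=m\beta^{T/(2m)}\quad(m>T).
\]
This function is continuous. For $m>T$ its derivative is $e^{-y}(1+y)$,
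where $y=(T/2m)\log(1/\beta)\ge0$. So its slope lies in $[0,1]$. Reprice $B$
by $g$, and scale the result by $\sqrt\beta$. By Lemmas \ref{l:ops} and
\ref{l:B}, almost every type has a margin of at least $\varphi(\xi)$ and a
loss of at most $\tau(\xi)\le R$. Posting this list shows that
\begin{equation}\label{e:dev}
\Pi\ge\int\big[\varphi\,\Lambda(x_\theta(\tau))
-\mu\varphi\,\mathbf 1\{\tau>S\}\big]\,dF .
\end{equation}
Indeed, if $\tau\le S$ the offer is acceptable. If $\tau>S$, then
$x_\theta(\tau)=0$ and the integrand is zero.

Multiply \eqref{e:dev} by $N(\xi)$ and integrate over $\xi$. The second term
gives $Z$. We bound the first for a fixed type. Let $\Omega$ be the
distribution function of $\omega$, and let $h=\Lambda'/\Lambda$.
Admissibility gives
\[
\Lambda(x)\ge\Lambda(\xi)+\frac{\Lambda'(\xi)}{\omega(\xi)}
\big[\Omega(x)-\Omega(\xi)\big]\quad\text{for }x\in[0,1],\ \xi\in(0,1).
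\]
Therefore
\begin{equation}\label{e:three}
N\varphi\,\Lambda(x_\theta(\tau))\ \ge\ \varphi\omega
+\varphi h\,[1-\Omega(\xi)]-\varphi h\,[1-\Omega(x_\theta(\tau))].
\end{equation}

We have $\varphi'=-\kappa h\varphi$ and $\varphi(0)=r$. Integrating by
parts, the first two terms on the right of \eqref{e:three} have integral
\[
r+\Big(\frac1\kappa-1\Big)\,r\int_0^1(1-\beta^\kappa)\,\omega\,d\xi
\ \ge\ r+(1-\kappa)\,r\,(1-\alpha_\omega)
=r+\frac{(1-\alpha_\omega)(r-u)}2 .
\]
The inequality uses $1-\beta^\kappa\ge\kappa(1-\beta)$. For the third term,
$\sqrt\beta\ge\varphi/r$ gives
\begin{equation}\label{e:speed}
-\tau'=h\Big(\kappa\varphi+\frac{\sqrt\beta\,D}2\Big)\ \ge\
\varphi h\,\frac{R+u}{2r}.
\end{equation}
Substituting $y=\tau(\xi)$, we obtain
\[
\int_0^1\varphi h\,[1-\Omega(x_\theta(\tau))]\,d\xi\le
\frac{2r}{R+u}\int_0^R[1-\Omega(x_\theta(y))]\,dy=\frac{2r\,s_\omega}{R+u}.
\qedhere
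\]
\end{proof}

Now assume \eqref{e:lc}. Take $\omega=\Lambda$, which is admissible, and
$T=t$. Then $N=1$, $s_\omega=s$ and $1-\alpha_\omega=s/t$. By
\eqref{e:profit}, $\Pi=\int(r-s)\,dF$.

Log-convexity gives $h\ge h(0)=2\mu_2/\mu$. Also $S\ge L=R-s$. So by
\eqref{e:speed},
\[
Z\le\frac{\mu}{h(0)}\,\frac{2r}{R+u}\,(R-S)^+\le
Ks\,\frac rR\,\mathbf 1\{R>S\}.
\]
Dividing the inequality of Lemma \ref{l:dev} by $s$ yields
\begin{equation}\label{e:Gamma}
\int\Gamma\,dF\le K\int_{R>S}\frac rR\,dF,\qquad\text{where}\quad
\Gamma=1+\frac{r-u}{2t}-\frac{2r}{R+u}.
\end{equation}
We use two lower bounds on $\Gamma$. The first is
\begin{equation}\label{e:G1}
\Gamma=\frac{((r-t)^+)^2}{2t(r+t)}+\frac{2rD}{(r+u)(R+u)}
\ \ge\ \frac{((r-t)^+)^2}{4tr}+\frac D{2R}\ \ge\ 0 .
\end{equation}
The second follows from $0\le u\le t$ and $r\le R$:
\begin{equation}\label{e:G2}
\Gamma\ \ge\ \frac12+\frac r{2t}-\frac{2r}R\ \ge\
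\frac rR\cdot\frac{R-3t}{2t}.
\end{equation}
If $R>S\ge(3+4K)t$, then \eqref{e:G2} gives $Kr/R\le\Gamma/2$. The other
types with $R>S$ have mass at most $\eta$, and $r/R\le1$. Thus
\eqref{e:Gamma} gives $\int\Gamma\,dF\le\frac12\int\Gamma\,dF+K\eta$, or
\begin{equation}\label{e:final}
\int\Gamma\,dF\le2K\eta .
\end{equation}
Together with \eqref{e:G1}, this proves Lemma \ref{l:key}. \qed

\subsection{Proof of Proposition \ref{p:welfare}}

If $R\le8t$, then \eqref{e:G1} gives $D\le16t\Gamma$. If $R>8t$, then
\eqref{e:G2} gives $\Gamma\ge\frac12+\frac r{4t}$, and so
\[
D\le L=\int_0^\infty P(x_\theta(y))\,dy\le16t\Gamma+
\int_{8t}^\infty P(x_\theta(y))\,dy .
\]
By \eqref{e:final} we also have $\int_{R>8t}p\,dF\le8Kt\eta$.

Add the two-part tariff with fee $y\ge8t$ to a menu drawn from $\sigma$.
Profit can be given up only on types with $\ell>y$. These have $R>8t$, so at
most $8Kt\eta$ is given up in expectation. In return the firm earns at least
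$y\int x_\theta(y)\Lambda(x_\theta(y))\,dF$. Since $x\Lambda(x)\ge P(x)$,
\[
\int P(x_\theta(y))\,dF\le8Kt\eta/y .
\]
The left side is zero for $y\ge\bar S$. Integrating over $y$ and using
\eqref{e:final} gives the first bound.

For the second, note that $p-\mu t=r-t$. Put
$e_+=\int(r-t)^+dF/t$ and $e_-=\int(t-r)^+dF/t$. Lemma \ref{l:key} and the
Cauchy--Schwarz inequality give $e_+^2\le8K\eta(1+e_+)$. Hence
$e_+\le8K\eta+\sqrt{8K\eta}$.

Posting the union of $B$ and the two-part tariff with fee $t$ earns at least
$\mu\min\{r,t\}$ from each type with $S\ge t$. Thus
\[
t(\mu+e_+-e_-)=\Pi\ge\mu t(1-e_--\eta),
\]
so $(1-\mu)e_-\le e_++\mu\eta$. Since $\eta\le1$, we conclude that
$e_++e_-\le C\sqrt\eta$. \qed

\subsection{Proofs of Propositions \ref{p:stahl} and \ref{p:binom}}

\begin{lemma}\label{l:crit}
Let $\omega$ be admissible, with $|\omega-Q'|\le\delta Q'$ for
$\delta=(1-\alpha)/20$. There is a constant $C$, depending only on $P$, $Q$
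and $\omega$, with the following property. If $S\ge Ct$ almost everywhere,
every equilibrium that satisfies
\begin{equation}\label{e:rank}
\int\!\!\int_0^1\pi_\theta\,\omega\,d\xi\,dF\ \ge\ \Pi\int_0^1N\,d\xi
\end{equation}
has the two-part outcome.
\end{lemma}

\begin{proof}
Take $T=2t$. Write $d_\theta=\ell_\theta-\pi_\theta\in[0,R]$. Then
$\int_0^1\pi_\theta\omega\,d\xi=r-s_\omega+\Delta$, where
\[
\Delta=\int_0^1d_\theta\,(Q'-\omega)\,d\xi
=\int_0^1(R-d_\theta)(\omega-Q')\,d\xi .
\]
The first expression is at most $\delta D$ and the second at most
$\delta r$. Since $R=r+D$ and $\delta t=s/20$,
\[
\Delta\le\frac{2\delta rD}R\le s\left[\frac{r-u}{10t}+\frac D{5R}\right].
\]
Lemma \ref{l:dev} and \eqref{e:rank} give $\int(W-Z)\,dF\le0$, where
\[
W=\frac{(1-\alpha_\omega)(r-u)}2+s_\omega\Big(1-\frac{2r}{R+u}\Big)-\Delta .
\]
Because $\delta\le1/20$, we have $1-\alpha_\omega\ge19s/(20t)$ and
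$|s_\omega-s|\le s/20$. Moreover
\[
1-\frac{2r}{R+u}=-\frac{r-u}{r+u}+\frac{2rD}{(r+u)(R+u)}
\ge-\frac{r-u}{4t}+\frac D{2R},
\]
since $r>u$ implies $r+u\ge4t$. Collecting terms,
\[
W\ge s\left[\frac9{80}\,\frac{r-u}t+\frac{11}{40}\,\frac DR\right]
\ge\frac s{10}\left[\frac{r-u}t+\frac DR\right].
\]

As $\beta$ is strictly decreasing from $\beta(0)=1$, we can choose $C\ge8$
such that
\[
\int_0^1\omega\,\mathbf 1\{\sqrt\beta>1-1/C\}\,d\xi<\frac{1-\alpha}{80}.
\]
Consider a type with $R>S\ge Ct$. If $r\ge4t$, then $r-u\ge r/2$. Otherwise
$D/R\ge1/2\ge r/(8t)$. In both cases $W\ge(1-\alpha)r/80$. Next, $\tau>S$
implies $\sqrt\beta\,R>R-s$, and hence $\sqrt\beta>1-1/C$. Since
$\mu N\varphi\le\omega r$, we get $Z<(1-\alpha)r/80\le W$.

For types with $R\le S$ we have $Z=0$ and $W\ge sD/(10R)$. Thus
$\int(W-Z)\,dF\le0$ forces $R\le S$ and $D=0$ almost everywhere. Lemma
\ref{l:eff} completes the proof.
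\end{proof}

It remains to verify \eqref{e:rank}. Scaling a menu $M$ by $b\uparrow1$ wins
all ties at which its margin is positive. So in any equilibrium
\begin{equation}\label{e:under}
\Pi\ge\int\pi(\theta,M)\,\Lambda\big(x_\theta(\ell(\theta,M)-)\big)\,
\mathbf 1\{\ell(\theta,M)\le R\}\,dF .
\end{equation}
Apply this to the union of $j+1$ independent draws from $\sigma$. For each
type, the highest of their ranks has density $(j+1)\xi^j$ and is at most
$x_\theta(\ell-)$. By Lemma \ref{l:ops}(a),
\[
\int\!\!\int_0^1\pi_\theta\Lambda\,\xi^j\,d\xi\,dF\le\frac\Pi{j+1}.
\]
In view of \eqref{e:profit}, condition \eqref{e:rank} therefore holds in
every equilibrium whenever $N$ is a positive multiple of
$1-\varepsilon\xi^j$, with $\varepsilon\in[0,1)$.

\medskip\noindent\emph{Proposition \ref{p:stahl}(a).}
Take $\omega=Q'=1$, which is admissible because $\Lambda$ is convex.
Almost every posted menu earns $\Pi$. By \eqref{e:under}, for almost every
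type that pays it a positive margin, its loss is then not an atom of that
type's loss distribution. In an ordered equilibrium, the firm with index $i$
consequently has rank $i$ for these types. So
$\int\pi(\theta,M)\,dF=\Pi/\Lambda(i)$ for its menu $M$. Averaging over $i$
gives \eqref{e:rank}, and Lemma \ref{l:crit} applies.

\medskip\noindent\emph{Proposition \ref{p:stahl}(b).}
Here $\Lambda=\mu(1+\varepsilon\xi^{n-1})$, with
$\varepsilon=n\lambda/(1-\lambda)\le1/(20n+1)$. Take $N$ proportional to
$1-\varepsilon\xi^{n-1}$, so that \eqref{e:rank} holds. The density
$\omega$ is proportional to $1-\varepsilon^2\xi^{2n-2}$. It is decreasing
and hence admissible. Furthermore
\[
|\omega-1|\le\frac{\varepsilon^2}{1-\varepsilon^2}
\le\frac{\varepsilon}{20n(1+\varepsilon)}
\le\frac1{20}\int_0^1\frac{\varepsilon\xi^{n-1}}{1+\varepsilon\xi^{n-1}}\,d\xi
=\frac{1-\alpha}{20}.
\]
Lemma \ref{l:crit} applies. Take the larger of the constants from (a) and
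(b).

\medskip\noindent\emph{Proposition \ref{p:binom}.}
Here $\Lambda$ is proportional to $(1+\varepsilon\xi)^{n-1}$, with
$\varepsilon=\rho/(1-\rho)$. Take $N$ proportional to $1-\varepsilon\xi$, so
that \eqref{e:rank} holds. Then $\Lambda'/\omega$ is proportional to
$1/(1-\varepsilon^2\xi^2)$, and $\omega$ is admissible. Since $Q'=\Lambda$
and $\alpha=\mu$,
\[
\Big|\frac\omega{Q'}-1\Big|=|N-1|\le\frac\varepsilon{1-\varepsilon}
=\frac\rho{1-2\rho}\le\frac{1-\alpha}{20}.
\]
Lemma \ref{l:crit} applies again. \qed

\end{document}
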